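# Market-Making without a Price Model

Claude

*Autonomous unpublished manuscript*

### The exact cost of learning from one's own trades

**Abstract**

We study a market-maker in the Avellaneda–Stoikov model who controls her inventory and sees the reference price only every $\Delta$ seconds, or only at the opening. In between, she learns from her own trades. The parameters of the exponential fill intensity are known. The price is an arbitrary exogenous square-integrable martingale of unknown law, with spot volatility $\sigma_t$. We let the trading rate $n$ tend to infinity and assume that inventory control costs a vanishing fraction of the revenue. Compared with the dynamic-programming optimum of a trader who sees the price continuously, one explicit stochastic-gradient algorithm loses

$$\sqrt n\;\mathbb E\int_0^T\frac{\log\cosh(k\tau\sigma_t)}{2k\tau}\,dt+o(\sqrt n)\qquad\text{if }\Delta=\tau/\sqrt n,$$

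where $k$ is the decay rate of the intensity. It loses $\frac12\sqrt n\,\mathbb E\int_0^T\sigma_t\,dt+o(\sqrt n)$ if $\sqrt n\Delta\to\infty$. No strategy with the same observations does better at this order, even if it knows the law of the price. Neither the jumps nor the inventory penalty enter these constants. The result holds for several assets with common liquidity parameters. For a Brownian price and $\sqrt n\Delta\to\infty$, every asymptotically optimal strategy agrees to leading order with a stochastic gradient whose step is Kyle's impact coefficient.

**Keywords:** market making, stochastic approximation, inventory control, partial observation, latency, regret

## 1 Introduction

A market-making tactic must keep its quotes centered on a moving price, and it must keep its inventory small. Stochastic control solves this problem for a trader who sees the reference price at every instant [1, 14].

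Fernandez-Tapia [12], following [16], proposed to tune the quotes by a stochastic gradient instead, so that no model of the price is needed. In his scheme the price is sampled every few seconds, the quotes are frozen between samples, and inventory enters through a one-period penalty. He ends with two questions:

- Can on-line learning be combined with the inventory control given by dynamic programming?
- Can the quotes be updated in Poissonian time, so that trades act on the control that produces them?

We answer both in the high-frequency limit, for known intensity parameters. We also determine the best performance that any tactic with the same observations can reach.

### 1.1 Learning from trades

When the price rises unseen, the ask is filled more often and the bid less often. The trades therefore reveal the price, but only because the quotes are wrong.

With exponential intensities this trade-off is exact. The expected loss of a strategy is a relative entropy divided by $k$ (Theorem 1). Market-making thus becomes a problem of sequential prediction under logarithmic loss. Several recursions can then compete on the fills alone, although the mark-to-market profit of a trade is not observed when it occurs.

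### 1.2 The main result

Theorem 2 computes the optimal loss to leading order for every exogenous square-integrable martingale, provided that inventory control costs a vanishing fraction of the revenue. The same algorithm attains it for all these prices. The volatility may be random, rough, unbounded or zero, and the price may jump.

For one asset and infrequent price samples, the answer is simple. Each trade costs, on average, one half of the volatility per trade $\sigma_t/\sqrt n$. This cost is added to the inventory cost of [14], with no interaction at leading order.

### 1.3 Earlier work

The closest work is by Derchu [11], who filters a hidden price from trades with exponential intensities. For a Brownian price of known volatility, a Gaussian approximation leads him to the step $\sigma/\sqrt n$. His subject is price formation rather than optimal profit under inventory risk.

The efficient price is estimated from order flow in [10]. Market-makers who learn a hidden value in Gaussian models are studied in [9, 19], and the variant of [19] with unknown volatility is evaluated by simulation. Near-optimality of Kalman-type filters under small noise, with known coefficients, is classical [20], and so is tracking with a constant step [2].

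The regret bounds of [6, 7] concern the learning of demand when the price is observed. The costs of latency and of holding quotes fixed are studied in other models in [18, 23]. An inequality between informed profits and entropy in the Glosten–Milgrom model is proved in [22].

To our knowledge, neither the optimal constant for general martingales nor a model-free strategy attaining it was known. We borrow four tools: the logarithmic transform of [14], entropic control costs [21], Bayesian aggregation of predictors [8], and the van Trees inequality [3, 13].

### 1.4 Outline

Section 2 defines the model. Section 3 gives the algorithm and the main theorem. Section 4 treats the Brownian case and Section 5 adds a drift. All proofs are in the appendix.

## 2 Problem setting

### 2.1 Price and liquidity

There are $d$ assets. Their price $S$ is a càdlàg square-integrable martingale on $[0,T]$ for a filtration $(\mathcal E_t)$ satisfying the usual conditions, and $S_0$ is known. We write $\sigma_t^2$ for the density of the absolutely continuous part of the quadratic variation $[S]$, and $\sigma_t$ for its positive semidefinite square root.

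The $2d$ sides of the books are indexed by $a\in\{\pm e_1,\dots,\pm e_d\}$. A fill on side $a$ changes the inventory by $-a$ and the cash by $p^a_t$. Thus $p^{e_i}$ is the ask price of asset $i$ and $-p^{-e_i}$ is its bid price. The value $p^a=+\infty$ means that the quote is withdrawn.

The number $N^a$ of fills on side $a$ has intensity

$$\lambda^a_t=Ae^{-k(p^a_t-a\cdot S_{t-})},\qquad A=\frac{en}{2}.\tag{1}$$

Without inventory risk, the best quotes lie at distance $1/k$ from the price, so $n$ is the optimal trading rate per asset. We put $N=\sum_aN^a$, $Q=-\sum_a aN^a$ and $\tilde N^a=N^a-\int\lambda^a dt$.

The fills are obtained by thinning independent Poisson measures, which are independent of $\mathcal E_T$. This is what we mean by an exogenous price. Let $(\mathcal F_t)$ be generated by $(\mathcal E_t)$ and these measures. The $\tilde N^a$ are local martingales for $(\mathcal F_t)$, and remain so when $\mathcal E_T$ is revealed at time $0$.

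### 2.2 Optimization problem

The market-maker sees her fills, the prices $S_{j\Delta}$ at the *public dates* $j\Delta$, and possibly an $\mathcal E_0$-measurable random seed independent of $S$. A process is *observable* if it is a predictable functional of these data. The case $\Delta\ge T$, in which she never sees the price after the opening, is allowed.

Fix an inventory bound $\bar q\ge1$ and penalties $\Phi,\Psi\ge0$. A strategy $p$ is *admissible* if it is observable, keeps $Q$ in $\mathcal Q=\{-\bar q,\dots,\bar q\}^d$, and satisfies $\mathbb E\int_0^T\lambda^a(1+|\log\lambda^a|)dt<\infty$ for all $a$. An *informed* strategy meets the same requirements but may be any $(\mathcal F_t)$-predictable process. The payoff is

$$\Xi=\sum_a\int_0^Tp^a_t\,dN^a_t+Q_T\cdot S_T-\int_0^T\Phi(Q_t)\,dt-\Psi(Q_T).$$

### 2.3 The dynamic-programming benchmark

As in [14], let $w>0$ solve, on $[0,T]\times\mathcal Q$,

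$$\partial_tw(t,q)+\frac n2\sum_aw(t,q-a)=k\Phi(q)w(t,q),\qquad w(T,q)=e^{-k\Psi(q)},$$

with $w=0$ outside $\mathcal Q$. Define

$$V^*=\frac1k\log w(0,0),\qquad \ell^a_t=\frac n2\,\frac{w(t,Q_{t-}-a)}{w(t,Q_{t-})},\qquad \delta^{*a}_t=\frac1k\log\frac{A}{\ell^a_t}.$$

The *regret* of a strategy is $\mathcal R(p)=V^*-\mathbb E[\Xi]$. Throughout,

$$h(x)=x\log x-x+1,\qquad g(x)=e^x-1-x.$$

**Theorem 1.** *For every admissible or informed strategy,*

$$\mathcal R(p)=\frac1k\,\mathbb E[H_T],\qquad H_t=\sum_a\int_0^t\ell^a\,h(\lambda^a/\ell^a)\,dt',\tag{2}$$

*with the convention $0\,h(0/0)=0$. In particular, $V^*$ is the optimal informed value, attained by $p^a_t=a\cdot S_{t-}+\delta^{*a}_t$.*

*Proof.* See Appendix A.1. □

Identity (2) has an interpretation that the proofs do not use. Let $\mathbb P^*$ be the law of the fills under the optimal informed strategy. Suppose that $\Delta\ge T$ and that there is no seed. By Girsanov's formula for point processes [4], $\mathbb E[H_T\mid S]$ is the relative entropy of the conditional law of the fills with respect to $\mathbb P^*$. The chain rule gives

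$$k\,\mathcal R(p)=\text{mutual information}(S;\text{fills})+\mathrm{KL}\big(\text{law of the fills}\,\big\|\,\mathbb P^*\big).$$

Each nat learned about the price by trading therefore costs $1/k$.

### 2.4 The high-frequency regime

We let $n\to\infty$ with $d$, $k$, $T$ and $S$ fixed. The data $\bar q,\Phi,\Psi,\Delta$ may depend on $n$. Let $V^0=dnT/k$ be the informed value without inventory risk. We make two assumptions.

**(A1)** $V^0-V^*=o(n)$.

**(A2)** Either $\Delta=\tau/\sqrt n$ for a fixed $\tau\in(0,\infty)$, or $\sqrt n\Delta\to\infty$, in which case we put $\tau=\infty$.

Assumption (A1) holds if $\bar q\to\infty$, however slowly, and $\Phi(q)+\Psi(q)=o(n)$ for each fixed $q$ (Appendix A.1). This covers any fixed quadratic penalty.

For a positive semidefinite matrix $\sigma$, let

$$\kappa(\sigma,s)=\sigma\tanh(ks\sigma),\qquad F_\tau(\sigma)=\frac{\operatorname{tr}\log\cosh(k\tau\sigma)}{2k\tau},\qquad F_\infty(\sigma)=\frac12\operatorname{tr}\sigma.$$

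We write $\operatorname{Av}f$ for the mean of $f(s)$ over $[0,\tau]$, or for $\lim_{s\to\infty}f(s)$ if $\tau=\infty$. Then

$$F_\tau(\sigma)=\tfrac12\operatorname{Av}\operatorname{tr}\kappa(\sigma,\cdot),\qquad\partial_s\kappa=k(\sigma^2-\kappa^2).\tag{3}$$

## 3 Learning in Poissonian time

### 3.1 Stochastic gradient

A *gain* is a $C^1$ function $\Gamma$ from $[0,\infty)$ to the symmetric matrices, such that $\Gamma'\succeq0$ and $\gamma\,\mathrm{Id}\preceq\Gamma\preceq\bar\gamma\,\mathrm{Id}$ for some constants $0<\gamma\le\bar\gamma$. For $t\in(j\Delta,(j+1)\Delta]$, put $s_t=\sqrt n(t-j\Delta)$ and $\Gamma_t=\Gamma(s_t)$.

Given the quotes, define a price estimate $P$ by $P_{j\Delta}=S_{j\Delta}$ and, between public dates,

$$dP_t=\frac{\Gamma_t}{\sqrt n}\sum_aa\left(dN^a_t-Ae^{-k(p^a_t-a\cdot P_{t-})}dt\right).\tag{4}$$

This is a stochastic gradient on the log-likelihood of the fills. The estimate jumps at each trade and follows an ordinary differential equation in between.

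### 3.2 Aggregating the steps

Run $m$ copies $P^1,\dots,P^m$ of (4) on the same quotes and fills, with gains $\Gamma_1,\dots,\Gamma_m$. Give them weights $\pi^i$, and quote

$$p^a_t=\delta^{*a}_t+\frac1k\log\sum_{i=1}^m\pi^i_{t-}e^{ka\cdot P^i_{t-}}.\tag{5}$$

The first term comes from dynamic programming and the second from learning. The weights are reset to $1/m$ at the multiples of $T/m$. Otherwise they follow

$$d\pi^i_t=\pi^i_{t-}\sum_a(\rho^{i,a}_t-1)(dN^a_t-\ell^a_tdt),\qquad\rho^{i,a}_t=\frac{e^{ka\cdot P^i_{t-}}}{\sum_{i'}\pi^{i'}_{t-}e^{ka\cdot P^{i'}_{t-}}}.\tag{6}$$

The following bound needs neither (A1) nor (A2).

**Proposition 1.** *The system (4)–(6) has a unique solution on $[0,T]$, and the strategy is admissible. For each $i$, with $\gamma_i$ and $\bar\gamma_i$ the bounds of $\Gamma_i$,*

$$\mathcal R(p)\le\frac{m\log m}{k}+\frac{\sqrt n}{2\gamma_i}\,\mathbb E|S_T-S_0|^2+\frac{\bar\gamma_i}{2\sqrt n}\,\mathbb E[N_T].$$

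*Proof.* See Appendix A.2. □

### 3.3 Optimality

Fix a sequence $(\varsigma_i,\gamma_i)$ that is dense among the pairs made of a positive semidefinite matrix and a positive number. Take

$$\Gamma_i(s)=\kappa(\varsigma_i,s)+\gamma_i\,\mathrm{Id}.$$

Let $m=m_n$ be a power of two, with $m\to\infty$ and $m\log m=o(\sqrt n)$. We call the resulting strategy $p^{\mathrm{sg}}$. It does not depend on the law of $S$.

**Theorem 2.** *Assume (A1) and (A2). For every exogenous square-integrable martingale $S$,*

$$\lim_{n\to\infty}\frac{\mathcal R(p^{\mathrm{sg}})}{\sqrt n}=\lim_{n\to\infty}\frac{\inf_p\mathcal R(p)}{\sqrt n}=\mathbb E\int_0^TF_\tau(\sigma_t)\,dt.$$

*The infimum is over all admissible strategies, including those that depend on the law of $S$.*

*Proof.* See Appendix A.5. □

Jumps, and the singular continuous part of $[S]$, do not appear in the limit. They occupy a set of times of measure zero, around which the weights can move to recursions with large steps.

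## 4 The Brownian case

### 4.1 Comparison with frozen quotes

Let $d=1$, $S=S_0+\sigma W$ with $\sigma>0$, and $\Delta=\tau/\sqrt n$. By [12, Propositions 4 and 11], the best frozen quotes, without inventory risk, earn per period

$$\frac{n\Delta}{k}\Big(1-\frac{k^2\sigma^2\Delta}{4}+O(\Delta^2)\Big).$$

Their total loss is therefore asymptotic to $\sqrt n\,Tk\sigma^2\tau/4$.

By Theorem 2, learning between samples multiplies this loss by $2x^{-2}\log\cosh x$, where $x=k\sigma\tau$. The loss of frozen quotes grows linearly with $\tau$. The optimal loss saturates at $\sqrt n\,T\sigma/2$.

Correlation also helps. When $\tau=\infty$, $d$ independent assets of unit volatility cost $\sqrt n\,Td/2$ to leading order, while $d$ perfectly correlated assets cost $\sqrt n\,T\sqrt d/2$.

### 4.2 Uniqueness of the optimal tactic

The error in tracking the price is of order $n^{-1/4}$. At that precision, the stochastic gradient is the only optimal tactic.

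**Theorem 3.** *Assume (A1), $\tau=\infty$, and $S=S_0+\sigma W$ with $\sigma$ constant and positive definite.*

1. *The algorithm with $m=1$ and $\Gamma\equiv\sigma$ has regret $\frac12\sqrt n\,T\operatorname{tr}\sigma+o(\sqrt n)$.*
2. *Consider any admissible strategies with this regret. Let $P$ solve (4) with $\Gamma\equiv\sigma$, driven by their quotes and fills. Then, for every $a$,*
$$n^{1/4}\big(p^a_t-\delta^{*a}_t-a\cdot P_{t-}\big)\to0\quad\text{in measure on }[0,T]\times\Omega.$$

*Proof.* See Appendix A.6. □

The step $\sigma/\sqrt n$ is the volatility of the price divided by the volatility of the order flow. This is the impact coefficient of Kyle [15], in the matrix form of [5]. Here it arises without an equilibrium condition.

## 5 Prices with a drift

A drift allows the informed trader to speculate. A quadratic inventory penalty makes the resulting gain negligible.

**Theorem 4.** *Let $S$ be the sum of an exogenous square-integrable martingale and $\int_0^tb\,dt'$, where $b$ is $(\mathcal E_t)$-predictable and $\mathbb E\int_0^T|b|^2dt<\infty$. Assume (A1), (A2), and $\Phi(q)\ge\phi|q|^2$ for a fixed $\phi>0$. Then the optimal informed value is $V^*+o(\sqrt n)$, and the conclusion of Theorem 2 holds for the same algorithm.*

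*Proof.* See Appendix A.6. □

## 6 Conclusion

On-line learning and inventory control can be combined without loss at leading order. The cost of not seeing the price has a closed formula, and not knowing its law adds nothing to that cost.

The result has limits, which suggest further work:

- The intensities are exponential, with known parameters common to all assets, and the price does not react to the fills.
- Assumption (A1) excludes a fixed inventory bound. Proposition 1 covers that case, but without a sharp constant.
- The limit is taken for each fixed law of the price. We prove no rate of convergence.

## A Proof of the main results

The letter $C$ denotes constants that do not depend on $n$. For an increasing process $L$, we write $L(I)$ for its increase over an interval $I$. We use two standard inequalities for locally square-integrable martingales starting at zero [17]:

$$\mathbb E\sup|M|\le C\,\mathbb E\big[[M]_T^{1/2}\big],\qquad\mathbb E\sup|M|\le C\,\mathbb E\big[\langle M\rangle_T^{1/2}\big].$$

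Enlarging $(\mathcal E_t)$ by an independent Brownian motion if necessary, we can write

$$S=S_0+\int\sigma\,dW+J,\qquad[S]=\int\sigma^2dt+[J].$$

Here $W$ is an $(\mathcal E_t)$-Brownian motion, $\sigma$ is predictable, and $J$ is a square-integrable martingale with $d[J]$ singular with respect to $dt$. Indeed, $J$ collects the purely discontinuous part of $S$ and the part of its continuous martingale part that has a singular bracket. The rest is represented by the usual theorem.

### A.1 The benchmark

**Proof of Theorem 1.** Put $\delta^a=p^a-a\cdot S_-$, so that $k\delta^a=1-\log(2\lambda^a/n)$. Almost surely no fill coincides with a jump of $S$. Integration by parts gives

$$\Xi=\sum_a\int\delta^adN^a+\int Q_-\cdot dS-\int\Phi(Q)dt-\Psi(Q_T).\tag{7}$$

The second term has mean zero because $Q$ is bounded.

Let $u=k^{-1}\log w$. Then $u(T,\cdot)=-\Psi$ and, along the inventory path,

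$$k\,\partial_tu=k\Phi-\sum_a\ell^a,\qquad k\big(\delta^a+u(t,q-a)-u(t,q)\big)=1-\log(\lambda^a/\ell^a).$$

Itô's formula for $u(t,Q_t)$ yields

$$k\big(\mathbb E[\Xi]-V^*\big)=\mathbb E\int_0^T\sum_a\big(\lambda^a-\lambda^a\log(\lambda^a/\ell^a)-\ell^a\big)dt=-\mathbb E[H_T].$$

The right side vanishes when $\lambda^a=\ell^a$. □

Since $k\lambda^a\delta^a=\frac n2-\frac n2h(2\lambda^a/n)$, equation (7) also gives

$$\frac n{2k}\,\mathbb E\int_0^T\sum_ah(2\lambda^a/n)\,dt+\mathbb E\Big[\int_0^T\Phi(Q)dt+\Psi(Q_T)\Big]=V^0-V^*+\frac{\mathbb E[H_T]}{k}.\tag{8}$$

We have $|x-1|\le\varepsilon+C_\varepsilon h(x)$. Under (A1), strategies with $\mathbb E[H_T]=o(n)$ therefore satisfy

$$\mathbb E\int_0^T|2\lambda^a_t/n-1|\,dt\to0\quad\text{for all }a.\tag{9}$$

To check the sufficient condition for (A1), fix $l\ge1$. Let an informed trader quote at distance $1/k$ while keeping $Q$ in $\{-l,\dots,l\}^d$. Each coordinate is a reflected symmetric walk with uniform invariant law. Hence $V^*\ge V^0\frac{2l}{2l+1}-o(n)$, and we let $l\to\infty$.

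### A.2 Two pathwise inequalities

Fix a strategy and a gain. Put $X=P-S$ and $G=\Gamma^{-1}\Gamma'\Gamma^{-1}\succeq0$. Define

$$U_t=\tfrac12X_t^\top\Gamma_t^{-1}X_t,\qquad L_t=\sum_a\int_0^t\lambda^ag(ka\cdot X)\,dt',\qquad\Lambda_t=\operatorname{tr}\langle S\rangle_t+\frac1n\sum_a\int_0^t\lambda^adt',$$

$$Z_t=\frac1{k\sqrt n}\sum_a\int_0^t\lambda^ah(e^{ka\cdot X})\,dt'+\frac{\sqrt n}2\int_0^tX^\top G(s_{t'})X\,dt'+\sum_{0<j\Delta\le t}U_{j\Delta-},$$

$$B_t=\frac12\int_0^t\operatorname{tr}(\Gamma^{-1}d[S])+\frac1{2n}\sum_a\int_0^ta^\top\Gamma a\,dN^a,$$

$$M_t=\frac1{\sqrt n}\sum_a\int_0^ta\cdot X_-\,d\tilde N^a-\int_0^t\mathbf 1_{\{t'\notin\Delta\mathbb Z\}}X_-^\top\Gamma^{-1}dS.$$

**Lemma 1.** *The process $U+L/(k\sqrt n)+Z-B-M$ starts at zero and is nonincreasing. If $\zeta$ is a stopping time before which $X$ is bounded, and $\mathbb E[\Lambda_\zeta]<\infty$, then*

$$\mathbb E[L_\zeta]\le k\sqrt n\,\mathbb E[B_\zeta],\qquad\mathbb E\sup_{t\le\zeta}U_t\le C\,\mathbb E[\Lambda_\zeta].\tag{10}$$

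*For an admissible strategy, (4) does not explode, (10) holds with $\zeta=T$, and $\mathbb E\sup|M|<\infty$.*

*Proof.* Between public dates,

$$X_-^\top\Gamma^{-1}dP=\frac1{\sqrt n}\sum_aa\cdot X_-\big(d\tilde N^a-\lambda^a(e^{ka\cdot X}-1)dt\big).$$

Apply Itô's formula to $U$, using $x(e^x-1)=g(x)+h(e^x)$ and $\frac d{dt}\Gamma_t^{-1}=-\sqrt n\,G(s_t)$. It shows that the process in the statement is constant between public dates. At a public date, $U$ falls to zero, $Z$ increases by the same amount, $M$ does not move, and $B$ does not decrease.

The first bound in (10) follows by taking expectations. For the second, note that $\sup U\le B+\sup|M|$, that $\mathbb E[B_\zeta]\le C\,\mathbb E[\Lambda_\zeta]$, and that

$$\langle M\rangle\le C\int U_-\,d\Lambda.\tag{11}$$

Let $U^*=\sup_{t\le\zeta}U_{t-}$, which is bounded. Then

$$\mathbb E\sup_{t\le\zeta}|M_t|\le C\,\mathbb E\big[(U^*\Lambda_\zeta)^{1/2}\big]\le\tfrac12\mathbb E[U^*]+C\,\mathbb E[\Lambda_\zeta].$$

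This bounds $\mathbb E[U^*]$, hence $\mathbb E\sup_{t\le\zeta}|M_t|$, hence $\mathbb E\sup_{t\le\zeta}U_t$. For an admissible strategy, stop when $|X|$ reaches $l$ and let $l\to\infty$. □

Now consider the algorithm, and let $L^i$ be the process $L$ for the gain $\Gamma_i$.

**Lemma 2.** *Let $I$ be one of the $m$ intervals between resets of the weights. For every $i$ and every $D\in\mathcal E_T$,*

$$\mathbb E[\mathbf 1_DH(I)]\le\mathbb P(D)\log m+\mathbb E[\mathbf 1_DL^i(I)].$$

**Proof of Lemma 2 and Proposition 1.** Stop the system at the first time $\zeta_l$ at which $N+|S|+\max_i|X^i|$ reaches $l$, or at $T$. Up to $\zeta_l$ the coefficients are bounded, and they are Lipschitz between jumps. So the solution exists and is unique, and the weights are positive with sum one.

By (5), $\ell^a\rho^{i,a}=\lambda^ae^{ka\cdot X^i_-}$. Equation (6) then gives

$$d\log\pi^i=\sum_a\big(\log\rho^{i,a}dN^a-\ell^a(\rho^{i,a}-1)dt\big)=dH-dL^i+\sum_a\log\rho^{i,a}\,d\tilde N^a.$$

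The last term has mean zero given $\mathcal E_T$. Between resets, $\log\pi^i$ increases by at most $\log m$. This proves Lemma 2 for the stopped system.

Summing over the $m$ intervals and using (10), we get

$$\frac{\mathbb E[H_{\zeta_l}]}k\le\frac{m\log m}k+\frac{\sqrt n}{2\gamma_i}\mathbb E|S_T-S_0|^2+\frac{\bar\gamma_i}{2\sqrt n}\mathbb E[N_{\zeta_l}].\tag{12}$$

For fixed $n$, the rates $\ell^a$ are bounded. Moreover $c\lambda\le\ell h(\lambda/\ell)+\ell(e^c-1)$ for every $c>0$. Taking $c$ large in this inequality and combining it with (12) bounds $\mathbb E[N_{\zeta_l}]$ and $\mathbb E[H_{\zeta_l}]$ uniformly in $l$.

By (10), $\mathbb E\sup_{t\le\zeta_l}|X^i_t|^2$ is also bounded uniformly in $l$. Hence $\mathbb P(\zeta_l<T)\to0$, and we may let $l\to\infty$ in both inequalities. Admissibility follows from $\mathbb E[H_T]<\infty$ and the boundedness of $\ell^a$. □

### A.3 A lower bound on the tracking error

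The next lemma is used twice. It gives the lower bound on the regret. It also makes the term $Z$ of Lemma 1 large, which gives the upper bound.

Let $\tau'=\tau$ if $\tau$ is finite, and let $\tau'\in(0,\infty)$ be arbitrary otherwise. Put $\eta=\tau'/\sqrt n$ and $t_j=j\eta$. For an interval $I$, the sum $\sum_j$ runs over the blocks $[t_j,t_{j+1}]\subset I$.

**Lemma 3.** *Assume (A2), and consider admissible strategies satisfying (9). Fix an interval $I$, an event $D\in\mathcal E_T$, a vector $v$ and $s\in(0,\tau']$. Let $\hat P$ be any real observable process, possibly depending on $n$, and put $z_t=n^{1/4}(\hat P_t-v\cdot S_{t-})$. Then*

$$\lim_{K\to\infty}\liminf_n\mathbb E\Big[\mathbf 1_D\,\eta\sum_jz^2_{t_j+s/\sqrt n}\wedge K\Big]\ge\frac1k\mathbb E\Big[\mathbf 1_D\int_Iv^\top\kappa(\sigma_t,s)v\,dt\Big],\tag{13}$$

$$\lim_{K\to\infty}\liminf_n\mathbb E\Big[\mathbf 1_D\int_Iz_t^2\wedge K\,dt\Big]\ge\frac1k\mathbb E\Big[\mathbf 1_D\int_I\operatorname{Av}\big(v^\top\kappa(\sigma_t,\cdot)v\big)dt\Big].\tag{14}$$

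*If $\tau<\infty$, then (14) also holds when $v=v(s_t)$ is a continuous function of $s_t$.*

*Proof.* Inequality (14) follows from (13) by integrating over $s$, with Fatou's lemma in $n$ and monotone convergence in $K$. If $\tau=\infty$, we then let $\tau'\to\infty$.

To prove (13), discard the blocks with a public date in their interior. There are none if $\tau<\infty$, and their proportion tends to zero otherwise. Below, "in probability" refers to $\mathbb P$ together with a uniform choice of $j$.

*Step 1. Most blocks are Brownian.* For $r\in[0,\tau']$, put

$$Y^j_r=n^{1/4}(S_{t_j+r/\sqrt n}-S_{t_j}),\qquad W^j_r=n^{1/4}(W_{t_j+r/\sqrt n}-W_{t_j}).$$

Let $\sigma^j$ be the mean of $\sigma_t$ over the previous block, with $\sigma^0=0$. It is $\mathcal F_{t_j}$-measurable, and $W^j$ is a Brownian motion independent of $\mathcal F_{t_j}$. The step process with values $\sigma^j$ converges to $\sigma$ in $L^2(dt\otimes\mathbb P)$.

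The first martingale inequality bounds $\eta\sum_j\mathbb E\|Y^j-\sigma^jW^j\|_\infty$ by a constant times

$$\mathbb E\sum_j\Big(\eta\int_{t_j}^{t_{j+1}}|\sigma_t-\sigma^j|^2dt\Big)^{1/2}+\mathbb E\sum_j\eta\Big(\frac{\operatorname{tr}[J]_{t_{j+1}}-\operatorname{tr}[J]_{t_j}}{\eta}\Big)^{1/2}.$$

The first term tends to zero by Cauchy–Schwarz. The second is the integral of a step process that is bounded in $L^2(dt\otimes\mathbb P)$. This process tends to zero almost everywhere, by Lebesgue differentiation of the singular measure $d\operatorname{tr}[J]$. So the second term tends to zero too.

Thus $\|Y^j-\sigma^jW^j\|_\infty\to0$ in probability, and both paths are bounded in probability.

*Step 2. Replacing the price by a Brownian path.* Condition on $\mathcal F_{t_j}$. On the block, the quotes and $\hat P$ are predictable functionals of the fills of that block. In the time variable $r$, the intensities are

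$$\frac{\sqrt n}2\,\beta^a_r\exp\big(kn^{-1/4}a\cdot Y^j_{r-}\big),\qquad\beta^a=\frac{2A}ne^{-k(p^a-a\cdot S_{t_j})}.$$

By (9) and Step 1, $\sum_a\int_0^s|\beta^a_r-1|dr\to0$ in probability. Fix $\varepsilon>0$, and replace every $\beta^a$ by $1$ from the time this integral first exceeds $\varepsilon$. With the same Poisson measures, this changes the fills only with vanishing probability. We may therefore assume that the integral is always at most $\varepsilon$.

Let $\mathbb P_y$ be the law of the fills on $[0,s)$ when $Y^j$ is a deterministic path $y$. Girsanov's formula gives

$$\mathrm{KL}(\mathbb P_y\|\mathbb P_{y'})=\mathbb E_y\sum_a\int_0^s\frac{\sqrt n}2\beta^ae^{kn^{-1/4}a\cdot y}\,g\big(kn^{-1/4}a\cdot(y'-y)\big)dr.$$

On bounded sets of paths, this is at most $C\|y-y'\|_\infty^2$.

Let $\operatorname{cl}$ be the projection on $[-\sqrt K/2,\sqrt K/2]$. Put

$$\hat Y=\operatorname{cl}\big(n^{1/4}(\hat P_{t_j+s/\sqrt n}-v\cdot S_{t_j})\big),\qquad f_j(y)=\mathbb E_y\big(\hat Y-\operatorname{cl}(v\cdot y_{s-})\big)^2.$$

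Then $0\le f_j\le K$. By Pinsker's inequality, $f_j$ is Lipschitz on bounded sets, uniformly in $n$, $j$ and the past.

We have $z^2_{t_j+s/\sqrt n}\wedge K\ge(\hat Y-\operatorname{cl}(v\cdot Y^j_{s-}))^2$. Conditioning on $\mathcal F_{t_j}\vee\mathcal E_T$ and using Step 1, we find that the expectation on the left of (13) is at least

$$\eta\sum_j\mathbb E[\mathbf 1_Df_j(\sigma^jW^j)]-o(1).$$

Let $\xi_j=\mathbb P(D\mid\mathcal F_{t_j})$. In the $j$-th term we can replace $\mathbf 1_D$ by $\xi_{j+1}$. Since $\sum_j\mathbb E(\xi_{j+1}-\xi_j)^2\le1$, we can then replace $\xi_{j+1}$ by $\xi_j$, with total error at most $K\sqrt{\eta T}$. The lower bound becomes

$$\eta\sum_j\mathbb E[\mathbf 1_D\bar f_j]-o(1),\qquad\bar f_j=\mathbb E[f_j(\sigma^jW^j)\mid\mathcal F_{t_j}].\tag{15}$$

*Step 3. The van Trees argument.* Fix $\bar\sigma$ and suppose that $\varsigma=\sigma^j$ has norm less than $\bar\sigma$. Draw $y=\varsigma W^j$, and then draw the fills from $\mathbb P_y$. Put

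$$\chi=\hat Y-v\cdot y_s,\qquad\varphi(r)=\sinh(kr\varsigma)\cosh(ks\varsigma)^{-1}v,\qquad\theta=v^\top\kappa(\varsigma,s)v=v\cdot\varsigma\varphi(s).$$

Shift $W^j$ to $W^j+x\varphi$ and differentiate $\mathbb E[\chi]$ at $x=0$ in two ways. The Cameron–Martin formula gives $\mathbb E[\chi\psi_0]$. Differentiating the likelihood of the fills gives $\mathbb E[\chi\psi_1]-\theta$. Here

$$\psi_0=\int_0^s\varphi'\cdot dW^j,\qquad\psi_1=kn^{-1/4}\sum_a\int_0^sa\cdot\varsigma\varphi\,d\tilde N^a.$$

Differentiation under the expectation is allowed because $\hat Y$ and $\int\beta^a\,dr$ are bounded and $\|y\|_\infty$ has Gaussian tails. Hence $\theta=\mathbb E[\chi(\psi_1-\psi_0)]$.

We have $\mathbb E[\psi_1\mid W^j]=0$. Using $\sum_a\int|\beta^a-1|dr\le\varepsilon$ and $\varphi''=k^2\varsigma^2\varphi$, we obtain

$$\mathbb E(\psi_1-\psi_0)^2\le\int_0^s\big(|\varphi'|^2+k^2|\varsigma\varphi|^2\big)dr+\varepsilon'=\varphi(s)\cdot\varphi'(s)+\varepsilon'=k\theta+\varepsilon',$$

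where $\varepsilon'=C_{\bar\sigma}\varepsilon+o(1)$, uniformly in $\varsigma$. By Cauchy–Schwarz,

$$\mathbb E[\chi^2]\ge\frac{\theta^2}{k\theta+\varepsilon'}\ge\frac\theta k-\frac{\varepsilon'}{k^2}.$$

Finally,

$$\mathbb E[\chi^2]-\bar f_j\le4\,\mathbb E\big[(v\cdot y_s)^2;\ |v\cdot y_s|>\sqrt K/2\big],$$

which tends to zero as $K\to\infty$, uniformly for $|\varsigma|<\bar\sigma$.

Insert these bounds in (15), and use $\bar f_j\ge0$ when $|\sigma^j|\ge\bar\sigma$. Let $n\to\infty$ with Fatou's lemma, then $\varepsilon\to0$, $K\to\infty$ and $\bar\sigma\to\infty$. This gives (13). □

We will apply the lemma through an elementary bound. The functions $f=g$ and $f=h\circ\exp$ are equivalent to $x^2/2$ at zero and monotone on each half-line. So, for fixed $K$ and uniformly in $z$ and $\lambda\ge0$,

$$\frac{\lambda}{k\sqrt n}f(kn^{-1/4}z)\ge(1-o(1))\,\frac k4\Big(z^2\wedge K-K\,|2\lambda/n-1|\Big).\tag{16}$$

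### A.4 The loss of one recursion

For a gain $\Gamma$, and with $\kappa=\kappa(\sigma,\cdot)$, define

$$c_\Gamma(\sigma)=F_\tau(\sigma)+\tfrac12\operatorname{Av}\operatorname{tr}\big[(\Gamma-\kappa)\Gamma^{-1}(\Gamma-\kappa)\big],$$

$$\mu_\Gamma(dt)=c_\Gamma(\sigma_t)\,dt+\frac1{2\gamma}\,d\operatorname{tr}[J]_t.$$

**Proposition 2.** *Assume (A2), and consider admissible strategies satisfying (9). For every $I=[t',t'')\subset[0,T]$ and $D\in\mathcal E_T$,*

$$\limsup_n\frac{\mathbb E[\mathbf 1_DL(I)]}{k\sqrt n}\le\mathbb E[\mathbf 1_D\,\mu_\Gamma(I)].$$

*Proof.* By Lemma 1, with $U_{0-}=0$,

$$\frac{L(I)}{k\sqrt n}\le U_{t'-}+2\sup|M|+B(I)-Z(I).\tag{17}$$

*Step 1. $U$ is small at predictable times.* By (9), $\Lambda_t$ converges to $\bar\Lambda_t=\operatorname{tr}\langle S\rangle_t+d\cdot t$, uniformly in $t$ and in $L^1$. By (10), $\mathbb E\sup U=O(1)$ and $\mathbb E[L_T]=O(\sqrt n)$. Together with (9), the last bound shows that $X\to0$, and hence $U\to0$, in measure on $[0,T]\times\Omega$.

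Let $\vartheta\in(0,T]$ be an $(\mathcal E_t)$-predictable time, announced by stopping times $\vartheta_l<\vartheta$. Put

$$\alpha=\inf\{t\ge\vartheta_l:U_t<\varepsilon\}\wedge\vartheta.$$

Convergence in measure gives $\mathbb P(\alpha<\vartheta)\to1$ as $n\to\infty$. The interval $(\alpha,\vartheta)$ is predictable, so Lemma 1 yields

$$\mathbb E[U_{\vartheta-}\mathbf 1_{\alpha<\vartheta}]\le\varepsilon+C\,\mathbb E[\Lambda_{\vartheta-}-\Lambda_{\vartheta_l}].$$

Let $n\to\infty$, then $l\to\infty$ and $\varepsilon\to0$. We conclude that $U_{\vartheta-}\to0$ in probability.

*Step 2. The first two terms of (17) vanish.* The times $\vartheta(x)=\inf\{t:\bar\Lambda_t\ge x\}$, $x>0$, are positive and predictable. By a change of variables,

$$\mathbb E\int_0^T\mathbf 1_{\{U_->\varepsilon\}}d\bar\Lambda=\int_0^\infty\mathbb P\big(U_{\vartheta(x)-}>\varepsilon,\ \vartheta(x)\le T\big)dx.$$

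This tends to zero by Step 1, applied to $\vartheta(x)\wedge T$, and dominated convergence. By (9), the same holds with $\Lambda$ in place of $\bar\Lambda$. Now (11) gives

$$\mathbb E\sup|M|\le C\big(\varepsilon\,\mathbb E[\Lambda_T]\big)^{1/2}+C\Big(\mathbb E\sup U\cdot\mathbb E\int_0^T\mathbf 1_{\{U_->\varepsilon\}}d\Lambda\Big)^{1/2}.$$

Hence $\mathbb E\sup|M|\to0$.

Next, $\sup U\le C(\operatorname{tr}[S]_T+N_T/n)+\sup|M|$, and $N_T/n$ converges in $L^1$. So $\sup U$ is uniformly integrable, and Step 1 gives $\mathbb E[U_{t'-}]\to0$.

*Step 3. The term $B$.* As functions of $t$, $\Gamma_t$ and $\Gamma_t^{-1}$ are bounded and converge weakly to $\operatorname{Av}\Gamma$ and $\operatorname{Av}\Gamma^{-1}$. This follows from periodicity if $\tau<\infty$, and from convergence in measure otherwise. Using (9) and $\Gamma^{-1}\preceq\gamma^{-1}\mathrm{Id}$, we get

$$\limsup_n\mathbb E[\mathbf 1_DB(I)]\le\mathbb E\Big[\mathbf 1_D\Big(\int_I\tfrac12\operatorname{Av}\operatorname{tr}(\Gamma^{-1}\sigma_t^2+\Gamma)\,dt+\frac{\operatorname{tr}[J](I)}{2\gamma}\Big)\Big].\tag{18}$$

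*Step 4. The term $Z$.* The process $P_-$ is observable, so Lemma 3 applies to $\hat P=v\cdot P_-$. We bound the lower limit of each of the three parts of $\mathbb E[\mathbf 1_DZ(I)]$ from below by $\mathbb E[\mathbf 1_D\int_I(\cdots)\,dt]$, and list the integrands.

- For the first part, (16) and (14) with $v=a$ give $\frac12\operatorname{Av}\operatorname{tr}\kappa$.
- For the second, if $\tau<\infty$, apply (14) to each column $v(s)$ of $G(s)^{1/2}$. This gives $\frac1{2k}\operatorname{Av}\operatorname{tr}(G\kappa)$.
- For the third, if $\tau<\infty$, write $U_{t_{j+1}-}=\frac\eta{2\tau}|\Gamma(\tau)^{-1/2}n^{1/4}X_{t_{j+1}-}|^2$. Then (13) with $s=\tau$ gives $\frac1{2k\tau}\operatorname{tr}(\Gamma^{-1}\kappa)(\tau)$.

By (3),

$$\partial_s\operatorname{tr}(\Gamma^{-1}\kappa)=-\operatorname{tr}(G\kappa)+k\operatorname{tr}\big(\Gamma^{-1}(\sigma^2-\kappa^2)\big),$$

and $\kappa=0$ at $s=0$. So the last two integrands add up to $\frac12\operatorname{Av}\operatorname{tr}(\Gamma^{-1}(\sigma^2-\kappa^2))$. If $\tau=\infty$, this expression is zero, and we simply drop the last two parts of $Z$.

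Subtracting the three integrands from the one in (18) leaves

$$\tfrac12\operatorname{Av}\operatorname{tr}(\Gamma-\kappa+\Gamma^{-1}\kappa^2)=c_\Gamma(\sigma).$$

Together with (17) and Step 2, this proves the proposition. □

### A.5 Proof of Theorem 2

*Lower bound.* Take any admissible strategies. It suffices to work along a subsequence on which $\mathcal R=O(\sqrt n)$, so that (9) holds.

Define the observable process $\hat P^a=p^a-\delta^{*a}$, with $\hat P^a=0$ when the quote is withdrawn. Put $z^a=n^{1/4}(\hat P^a-a\cdot S_-)$. When $\lambda^a>0$, we have $\log(\ell^a/\lambda^a)=kn^{-1/4}z^a$. Therefore

$$\ell^ah(\lambda^a/\ell^a)\ge\lambda^ag(kn^{-1/4}z^a),\tag{19}$$

with equality when $\lambda^a>0$. By (2), (16) and (14),

$$\liminf_n\frac{\mathcal R}{\sqrt n}\ge\frac14\sum_a\mathbb E\int_0^T\operatorname{Av}\big(a^\top\kappa(\sigma_t,\cdot)a\big)dt=\mathbb E\int_0^TF_\tau(\sigma_t)\,dt.$$

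*Upper bound.* Consider $p^{\mathrm{sg}}$. From (8), (A1) and $x\le2+h(x)$, we get $\mathbb E[N_T]\le C(n+\mathcal R)$. Proposition 1 with $i=1$ then gives $\mathcal R\le C\sqrt n+C\mathcal R/\sqrt n$. Since $\mathcal R$ is finite, $\mathcal R=O(\sqrt n)$, and (9) holds.

Fix integers $i_0$ and $l$, and divide $[0,T)$ into $2^l$ equal half-open intervals. For large $n$, we have $m\ge i_0$, and each of these intervals is a union of intervals between resets of the weights.

For each such interval $I$, let $i(I)$ be the first index $i\le i_0$ that minimizes $\mu_{\Gamma_i}(I)$. This index depends on the future of the price. It is $\mathcal E_T$-measurable, however, so Lemma 2 applies:

$$k\mathcal R\le m\log m+\sum_I\sum_{i\le i_0}\mathbb E\big[\mathbf 1_{\{i(I)=i\}}L^i(I)\big].$$

Proposition 2 then gives

$$\limsup_n\frac{\mathcal R}{\sqrt n}\le\mathbb E\sum_I\min_{i\le i_0}\mu_{\Gamma_i}(I).$$

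Let $l\to\infty$. For each $\omega$, apply dyadic martingale convergence to the densities of the $\mu_{\Gamma_i}$ with respect to $dt+d\operatorname{tr}[J]$. The two parts of this measure are mutually singular, so the sum converges to

$$\int_0^T\min_{i\le i_0}c_{\Gamma_i}(\sigma_t)\,dt+\min_{i\le i_0}\frac{\operatorname{tr}[J]_{T-}}{2\gamma_i}.$$

All these quantities are dominated by $\mu_{\Gamma_1}([0,T))$, which is integrable.

Now let $i_0\to\infty$. The second term tends to zero because $\sup_i\gamma_i=\infty$. For the first, take $\Gamma=\kappa(\varsigma,\cdot)+\gamma\,\mathrm{Id}$. Then $c_\Gamma(\sigma)$ is continuous in $(\varsigma,\gamma)$, and at $\varsigma=\sigma$ it is at most $F_\tau(\sigma)+d\gamma/2$. Hence $\inf_ic_{\Gamma_i}=F_\tau$, and dominated convergence finishes the proof. □

### A.6 The Brownian case and the drift

**Proof of Theorem 3.** For $\Gamma\equiv\sigma$ we have $c_\Gamma(\sigma)=\frac12\operatorname{tr}\sigma$. With $m=1$, Lemma 2 gives $k\mathcal R\le\mathbb E[L_T]$, and (9) holds as in Appendix A.5. Part 1 follows from Proposition 2 and the lower bound of Theorem 2.

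For part 2, keep $z^a$ from Appendix A.5. Put $\tilde z^a=n^{1/4}a\cdot X_-$ and $\nu_a=Ta^\top\sigma a/k$. By (9), the set where a quote is withdrawn has vanishing measure.

The hypothesis, (19) and (16) give, for every $K$,

$$\limsup_n\sum_a\mathbb E\int_0^T(z^a)^2\wedge K\,dt\le\sum_a\nu_a.$$

Proposition 2 and (16) give the same bound for $\tilde z^a$. As $K\to\infty$, (14) bounds the lower limit of each term from below by $\nu_a$. So the upper limit of each term is at most $\nu_a$, for every $K$.

For real $z$ and $\tilde z$, the parallelogram identity implies

$$\frac{(z-\tilde z)^2}4\wedge1+\frac{(z+\tilde z)^2}4\wedge K\le\frac{z^2\wedge(2K+2)+\tilde z^2\wedge(2K+2)}2.$$

The process $(z^a+\tilde z^a)/2$ is again the rescaled error of an observable estimate, so (14) applies to it. Integrate the last inequality, and let $n\to\infty$ and then $K\to\infty$. We obtain $z^a-\tilde z^a\to0$ in measure. □

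**Proof of Theorem 4.** Put $\mathcal H=\mathbb E[H_T]/k$. The computation of Appendix A.1 now gives

$$\mathbb E[\Xi]=V^*-\mathcal H+\mathbb E\int_0^TQ\cdot b\,dt,$$

while (8) is unchanged. By (8), $\phi\,\mathbb E\int_0^T|Q|^2dt\le V^0-V^*+\mathcal H$. Hence, uniformly over admissible and informed strategies,

$$\big|\mathbb E[\Xi]-V^*+\mathcal H\big|\le o(\sqrt n)+C\sqrt{\mathcal H}.$$

An informed trader can achieve $\mathcal H=0$, so her optimal value is $V^*+o(\sqrt n)$. It remains to prove the two limits of Theorem 2 for $\mathcal H$ in place of $\mathcal R$. Read $\langle S\rangle$, and $dS$ in the definition of $M$, as referring to the martingale part. The drift then enters in only two places.

In Step 1 of Lemma 3, it adds $\eta\,n^{1/4}\,\mathbb E\int_0^T|b|\,dt$, which tends to zero.

In Lemma 1, it adds the term $-\int X^\top\Gamma^{-1}b\,dt$. The total variation of this term is at most $\frac14\sup U_-+C\int|b|^2dt$. So the bounds on $\mathbb E\sup U$ and $\mathbb E[L]/\sqrt n$ hold with an additional constant. Well-posedness, the bound $\mathcal H=O(\sqrt n)$, and the convergence $X\to0$ in measure follow as before. The expected total variation is then at most

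$$C\varepsilon+C\,\|X\|_{L^2(dt\otimes\mathbb P)}\,\|b\,\mathbf 1_{\{|X|>\varepsilon\}}\|_{L^2(dt\otimes\mathbb P)}$$

for every $\varepsilon>0$, so it tends to zero. The new term therefore adds only an error that vanishes in $L^1$ to each inequality in the proof of Proposition 2. □
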